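# Limits of R-NL: Lower Bounds for Robust Nonlinear Shrinkage under Strong Equicorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-NL estimator freezes the nonlinearly shrunken eigenvalues of the spatial-sign covariance matrix and runs Tyler's iteration on the eigenvectors. We show that this iteration can fail to repair its starting point, however long it runs. We consider centered elliptical data with equicorrelation $\rho$, quadratic-inverse shrinkage, and $p/n\to c\in(0,\infty)\setminus\{1\}$. The parameter $\kappa\approx1/(1-\rho)$ tends to infinity, is at most $n^{2/3}$, and grows faster than $\log n$ if $c>1$. The ordered Tyler weights then keep one explicit, highly uneven profile through all iterations. As a result, the squared Frobenius error of R-NL exceeds that of the Gaussian sample covariance matrix by a factor of order at least $\sqrt\kappa/\log^2\kappa$, which reaches $n^{1/3}/\log^2n$. No choice of final eigenvalues brings this factor below order $\kappa^{1/6}/\log^{4/3}\kappa$.

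## 1 Introduction

An estimator of a dispersion matrix often has to cope with heavy tails and with a dimension $p$ comparable to the sample size $n$. The estimator of Tyler (1987) deals with the first difficulty by reweighting the observations. Nonlinear shrinkage deals with the second by adjusting the sample eigenvalues; we use the quadratic-inverse shrinkage (QIS) of Ledoit and Wolf (2022).

Hediger, Näf and Wolf (2022), henceforth HNW, join the two in R-NL. They shrink the eigenvalues of the spatial-sign covariance matrix, hold them fixed while iterating over the eigenvectors, and shrink once more at the end. The iteration is a boundary case of that of Breloy, Ollila and Pascal (2019). HNW prove that it approaches the set of stationary points, and their simulations suggest that little is lost on Gaussian data. We ask whether their convergence theorem can be strengthened to a guarantee of near-Gaussian accuracy for all dispersion matrices.

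Much is known about the starting point. For fixed $p$, spatial signs give inefficient eigenvectors (Magyar and Tyler, 2014) and biased eigenvalues (Dürre, Tyler and Vogel, 2016), and Tyler steps are a standard remedy (Croux, Dehon and Yadine, 2010). For large $p$ and a bounded spectrum, spatial signs perform well (Elmerraji, Spall and Díaz, 2026). Under pervasive factors, Ding and Zheng (2024) observe that ordinary self-normalization fails, and normalize by the idiosyncratic component instead. Xu, Ma, Wang and Feng (2025) correct spatial signs by a Tyler step built on a factor model.

One might expect the Tyler steps of R-NL to provide the same correction. We show that they need not. The sign transformation creates outliers, nonlinear shrinkage takes them for factors, and the frozen eigenvalues then sustain them. Hu, Xie, Zhang and Zhou (2025) study spurious factors caused by heavy tails in the data. Here the estimator creates the heavy tails itself.

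Section 1.1 states our contributions and Section 2 introduces the example. Section 3 analyzes the algorithm, and Section 4 compares it with two benchmarks. Section 5 concludes. Appendix A supplies the random matrix estimates.

### 1.1 Contributions

We are not aware of an earlier lower bound on the estimation error of R-NL. Our results concern the equicorrelated design of HNW with correlation close to one, in the regime of Assumption 1 below. They hold for every elliptical law, since R-NL uses only directions.

- Theorem 1 finds the limit of the ordered weights, uniformly over all iterations.
- Theorem 2 shows that R-NL reports of the order of $n/\sqrt\kappa$ factors in a model that has one.
- Theorem 3 gives the loss bounds stated in the abstract. For $c<1$, they also show that R-NL loses to Tyler's unregularized estimator.

The main difficulty is that the iteration is nonconvex and may run arbitrarily long, so that errors can accumulate. We handle this with a separation property of the ordered weights that each step restores.

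**Table 1: Notation**

| Symbol | Description |
|---|---|
| $d$, $N$ | $p-1$ and $\min(n,p)$ |
| $w_{(i)}$ | $i$th largest entry of a weight vector $w$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |
| $a$, $C$ | small and large positive constants, which may change between occurrences |
| w.h.p. | with probability tending to one |

## 2 Motivational Example

Let $Y_1,\dots,Y_n$ be i.i.d. elliptical with known center zero and dispersion matrix

$$H=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top .$$

For $\rho=1/2$ this is design (F) of HNW. The matrix has trace $p$, a simple eigenvalue $\theta=1+d\rho$, and $d$ eigenvalues $\sigma=1-\rho$. Put

$$\kappa=\frac{\theta}{d\sigma},\qquad r=n\sqrt{\frac{2}{\pi\kappa}},\qquad b_i=\frac1{1+(i/r)^2}.$$

R-NL is rotation-equivariant and ignores the lengths of the observations. We may therefore take the first coordinate vector $e$ as the leading eigenvector, and replace $Y_t$ by

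$$y_t=(\sqrt\kappa\,\gamma_t,\;u_t),\qquad \gamma_t=\frac{\sqrt d\,\xi_{t1}}{\|\xi_t'\|},\qquad u_t=\frac{\xi_t'}{\|\xi_t'\|},$$

where $(\xi_{t1},\xi_t')$ is standard Gaussian in $\mathbb R\times\mathbb R^d$. The $u_t$ are uniform on the sphere and independent of the $\gamma_t$. We write $K=(u_s^\top u_t)_{s,t}$, and $K_J$ for its principal submatrix on $J$.

Informally, the example works as follows. Up to factors $1+o(1)$, the $y_t$ are Gaussian, so they should receive equal weights. Spatial signs instead assign the weights

$$w_t^{[0]}=\frac1{1+\kappa\gamma_t^2},$$

whose $i$th largest value is about $b_i$. A typical weight has order $1/\kappa$, but about $r$ observations have weights of order one. These observations are nearly orthogonal, so they produce about $r$ large eigenvalues, which QIS leaves almost unchanged. Tyler's step then sees observations lying in directions of large variance, and gives them large weights again.

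## 3 Methodology

### 3.1 R-NL as a Reweighting Scheme

For positive weights $w$, let $F(w)=\sum_tw_ty_ty_t^\top$. Denote its nonzero eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$ and its eigenvectors by $v_1,\dots,v_p$. Up to a common factor, QIS with bandwidth $h$ replaces $\lambda_i$ by

$$\varphi_i=\frac{\lambda_i}{|\psi_i|^2},\qquad \psi_i=1-\frac Nn+\frac1n\sum_{j\le N}\frac{\lambda_i}{z_i-\lambda_j},\qquad z_i=\lambda_i(1+\mathrm ih).$$

This is the formula of Ledoit and Wolf (2022, Section 4.5) in complex notation. If $p>n$, each zero eigenvalue is replaced by $\varphi_i=\big[(p/n-1)\,n^{-1}\sum_{j\le n}\lambda_j^{-1}\big]^{-1}$.

Let $\delta_1\ge\dots\ge\delta_p$ be the sorted QIS eigenvalues of $F(w^{[0]})$. The iteration of HNW is $w^{[\ell+1]}=\mathcal T(w^{[\ell]})$, where

$$\mathcal T(w)_t=\frac1{q_t},\qquad q_t=\sum_{i\le N}\frac{Q_{ti}}{\delta_i},\qquad Q_{ti}=(y_t^\top v_i)^2 .$$

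Ties between eigenvalues may be broken arbitrarily. For $p>n$, HNW also reset the smallest $p-n+1$ of the $\delta_i$ to the value assigned to the zero eigenvalues. This does not affect Lemma 2, which is all that we use about the $\delta_i$.

Let $\mathcal W$ be the closure of $\{w^{[\ell]}:\ell\ge0\}$, and put

$$\hat H(w)=p\sum_i\varphi_iv_iv_i^\top\Big/\sum_i\varphi_i .$$

The R-NL estimator is $\hat H(w)$ at a limit point $w$. We treat all $w\in\mathcal W$ at once, so neither the stopping rule nor uniqueness of the limit matters.

**Assumption 1.** *As $n\to\infty$, we have $p/n\to c\in(0,\infty)\setminus\{1\}$, $\kappa\to\infty$ and $\kappa\le n^{2/3}$. If $c>1$, also $\kappa/\log n\to\infty$. The bandwidth satisfies $h\asymp n^{-\alpha}$ for a fixed $\alpha\in(0,2/5)$.*

The default in QIS is $\alpha=0.35$. Assumption 1 holds throughout, and we work on the events of Lemmas A.1 and A.2. Unless stated otherwise, $a$ and $C$ depend only on $c$ and the bandwidth constants. All $o(1)$ terms are nonrandom and uniform in $t$, $i$ and $w$.

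Call $w$ *admissible* if

$$w_{(i)}\le C_0b_i\quad\text{for all }i,\qquad w_t\ge\frac{a_0}{\kappa(1+\gamma_t^2)}\quad\text{for all }t .$$

The constants $a_0$ and $C_0$ are fixed in Lemma 3. In block form,

$$F(w)=\begin{pmatrix}A&f^\top\\ f&S\end{pmatrix},\qquad A=\kappa\sum_tw_t\gamma_t^2,\quad f=\sqrt\kappa\sum_tw_t\gamma_tu_t,\quad S=\sum_tw_tu_tu_t^\top .$$

The eigenvalues $\mu_i$ of $S$ interlace those of $F$: $\mu_i\le\lambda_i\le\mu_{i-1}$. The nonzero eigenvalues of $F$ are also those of the $n\times n$ matrix

$$G=M+gg^\top,\qquad M_{st}=\sqrt{w_sw_t}\,K_{st},\qquad g_t=\sqrt{\kappa w_t}\,\gamma_t .$$

Finally, let $\Psi_F(z)=1+n^{-1}\operatorname{Tr}F(z-F)^{-1}$, and define $\Psi_S$ likewise. Then

$$\Psi_F(z_i)=(1+\mathrm ih)\psi_i-\mathrm ih(1-N/n),\qquad \Psi_F(z_i)-\Psi_S(z_i)=O\big(1/(nh)\big).\tag{1}$$

The first identity is algebra. The second follows from interlacing, because $\lambda\mapsto\lambda/(z_i-\lambda)$ has total variation $O(1/h)$.

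**Lemma 1.** *Let $w$ be admissible, and let $\vartheta$ be the angle between $v_1$ and $e$.*

*(a) $A\ge an$, $\varphi_1=(1+o(1))A$, and $\sin^2\vartheta\asymp\|f\|^2/A^2\le C/A$.*

*(b) For $2\le i\le N$, we have $n^{-2}\le\lambda_i\le Cb_i$ and $w_{(i)}-o(1)\le\lambda_i\le w_{(i-1)}+o(1)$.*

*Proof.* Removing the $i-1$ heaviest terms of $S$ gives $\mu_i\le\|K\|w_{(i)}\le Cb_i$. Let $J$ contain the $\lceil\sqrt{rn}\rceil$ heaviest observations. The terms of $S$ outside $J$ have total norm $o(1)$, and $\|K_J-I\|=o(1)$ by Lemma A.1(a). Weyl's inequality gives $\mu_i=w_{(i)}+o(1)$. Also $w\ge a_0w^{[0]}/\kappa$, so Lemma A.1(d) gives $\lambda_N\ge a/(\kappa^2\log n)$. Interlacing now proves (b).

Lemma A.1(b) gives $A\ge an$. Since $\|M\|\le C$ and $\|g\|^2=A$, we have $\lambda_1=A+O(1)$. Hence $\psi_1=1+o(1)$ by (b) and (1). The eigenvector equation gives $\tan\vartheta=\|(\lambda_1-S)^{-1}f\|$, and $F\succeq0$ gives $\|f\|^2\le A\|S\|$. ∎

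### 3.2 The Frozen Eigenvalues

The first shrinkage step preserves the profile of the spatial-sign weights.

**Lemma 2.** *We have $\delta_1\ge an$. For $2\le i\le N$, we have $\delta_i\asymp b_i$ and $\delta_i=b_i+o(1)$.*

*Proof.* Take $w=w^{[0]}$, which is admissible by Lemma A.1(c). For $2\le i\le N$, Lemmas 1 and A.1 give

$$aw_{(i)}\le\lambda_i\le Cb_i,\qquad \lambda_i=b_i+o(1).$$

In particular $\lambda_i\ge a/\kappa$ if $c<1$, and $\lambda_i\ge a/(\kappa\log n)$ if $c>1$. Lemma A.2 and (1) therefore give

$$a\lambda_i\le\varphi_i\le C\lambda_i+\frac{C}{\kappa^2\lambda_i}.$$

They also give $\varphi_i=(1+o(1))\lambda_i$ when $\lambda_i\ge\kappa^{-1/2}$. For smaller $\lambda_i$, the displayed upper bound is $o(1)$ by Assumption 1. Thus $\varphi_i=b_i+o(1)$.

If $c<1$, the display says $\varphi_i\asymp\lambda_i\asymp b_i$.

If $c>1$, then $1/(\kappa^2\lambda_i)\le C(1+\gamma_t^2)/\kappa$, where $t$ is the observation with the $i$th largest weight. By Lemma A.1(a), the $j$th largest of these numbers is at most $C\log(en/j)/\kappa\le Cb_j$. Moreover $n^{-1}\sum_j\lambda_j^{-1}\asymp\kappa$, so $\varphi_i\asymp1/\kappa$ for $i>n$. This gives $\delta_i\le Cb_i$. For the lower bound, fix $0<\epsilon<\min(1,c-1)$. We have $\varphi_i\ge ab_i$ for $i\le(1-\epsilon)n$, and the $p-n$ further values of order $1/\kappa$ cover the remaining ranks up to $n$.

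In both cases, sorting preserves the uniform approximation by the decreasing sequence $b_i$, and $\delta_1=\varphi_1\ge an$. ∎

### 3.3 Persistence of the Weights

We first show that each observation loads mainly on eigenvalues close to its own weight. Put $\varepsilon^2=\kappa^{-1/2}\log\kappa$.

**Lemma 3.** *Let $w$ be admissible.*

*(a) $\sum_{i\ge2}Q_{ti}=1+o(1)$ and $Q_{t1}/\delta_1=o(1)$.*

*(b) For $0<\eta\le1$,*

$$\sum_{2\le i\le N:\ |\lambda_i-w_t|>\eta}Q_{ti}\,(1+1/\delta_i)\le C\varepsilon^2/\eta^2 .$$

*(c) For $I\subset\{2,\dots,N\}$ and any set $J$ of observations, $\sum_{t\in J}\sum_{i\in I}Q_{ti}\le\|K_J\|\,|I|+o(1)|J|$.*

*(d) For suitable $a_0$ and $C_0$, the vector $\mathcal T(w)$ is admissible. Hence so is every element of $\mathcal W$.*

*Proof.* The projection of $y_t$ onto $v_1^\perp$ differs from $(0,u_t)$ by at most

$$(\sqrt\kappa|\gamma_t|+1)\sin\vartheta\le C\sqrt{\kappa\log n/n}=o(1).$$

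This proves (c) and the first part of (a). Also $Q_{t1}/\delta_1\le C\kappa\log n/n=o(1)$.

For (b), group the observations by rank into blocks $[1,r]$, $(r,2r]$, $(2r,4r]$, and so on. Lemma A.1(a), applied to each block together with $t$, gives

$$\sum_{s\ne t}w_sK_{st}^2\le C\sum_{j\ge0}4^{-j}\,\frac{2^jr}{n}\log\kappa\le C\varepsilon^2 .$$

Let $e_t$ be the $t$th coordinate vector of $\mathbb R^n$, and let $x=e_t-g_tg/A$. Then $g^\top x=0$. Since $\kappa\le n^{2/3}$,

$$\|x-e_t\|^2=\kappa w_t\gamma_t^2/A\le Cw_t\kappa\log n/n\le Cw_t\varepsilon^2 .$$

The last two displays give $\|(G-w_t)x\|^2=\|(M-w_t)x\|^2\le Cw_t\varepsilon^2$. So the projection of $e_t$ onto the eigenspaces of $G$ with $|\lambda-w_t|>\eta$ has squared norm at most $Cw_t\varepsilon^2/\eta^2$. The $i$th unit eigenvector of $G$ has squared $t$th coordinate $w_tQ_{ti}/\lambda_i$. Part (b) follows, because $\lambda_i\le C$ and $\lambda_i\le C\delta_i$ for $i\ge2$.

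For (d), part (a) and Lemma 2 give $q_t\le C\kappa$. Next, let $J$ contain the $k$ observations with the smallest $q_t$, and let $j=1+\lfloor k/(2\|K\|)\rfloor$. By (a) and (c), some $t\in J$ has $\sum_{i>j}Q_{ti}\ge1/3$. For this $t$ we have $q_t\ge a/b_{j+1}\ge a/b_k$, so $\mathcal T(w)_{(k)}\le Cb_k$. The constants in these two bounds do not depend on $a_0$ and $C_0$, which enter only the $o(1)$ terms. We can thus choose $a_0$ and $C_0$ to accommodate both these bounds and $w^{[0]}$. ∎

Lemma 3 suggests that one step changes each weight by $o(1)$. Such a bound cannot be summed over infinitely many steps. The next proof instead tracks a gap between two order statistics.

**Theorem 1.** *Under Assumption 1, in probability,*

$$\sup_{w\in\mathcal W}\ \max_{i\le n}\left|w_{(i)}-\frac1{1+(i/r)^2}\right|\to0 .$$

*Proof.* Let $D(s)=1+s^2$. Fix $0<s<s'$, and put $\Delta=s'-s$, $j=\lceil sr\rceil$, $k=\lceil s'r\rceil$ and

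$$2\omega=\frac1{D(s')}-\frac1{D(s')+s\Delta/6}>0 .$$

We claim that, for large $n$, the property

$$w_{(j)}-w_{(k)}\ge\omega\tag{2}$$

passes from any admissible $w$ to $\mathcal T(w)$. It holds for $w^{[0]}$ by Lemma A.1(c).

*Step 1: a threshold with few weights nearby.* Let $\eta\to0$ so slowly that $\varepsilon/\eta\to0$ and $\eta$ exceeds the error terms in Lemma 1(b). By Lemma 3, only the indices

$$I_t=\{2\le i\le N:|\lambda_i-w_t|\le\eta\}$$

matter: their total mass $\sum_{I_t}Q_{ti}$ is $1+o(1)$, and $q_t=\sum_{I_t}Q_{ti}/\delta_i+o(1)$.

The interval $(w_{(k)},w_{(j)})$ has length at least $\omega$ and contains fewer than $k$ weights. Hence some subinterval $[\tau-2\eta,\tau+2\eta]$ contains only $o(r)$ weights. Let $\mathcal J=\{t:w_t>\tau\}$ and write $|\mathcal J|=mr$. Then $j\le mr<k$.

By Lemma 1(b), every $i\in I_t$ satisfies $i\le mr+o(r)$ if $t\in\mathcal J$, and $i\ge mr-o(r)$ if $t\notin\mathcal J$. Lemma 2 then gives

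$$q_t\le D(m)+o(1)\quad(t\in\mathcal J),\qquad q_t\ge D(m)-o(1)\quad(t\notin\mathcal J).$$

Writing $q_{[i]}$ for the $i$th smallest $q_t$, we obtain

$$q_{[j]}\le D(m)+o(1),\qquad q_{[k]}\ge D(m)-o(1).\tag{3}$$

*Step 2: one of these bounds improves by a constant.* By Lemma 3(c), at most $3\Delta r/8+o(r)$ observations have mass above $2/3$ on any given set of $\Delta r/4+o(r)$ indices $i\ge2$. Here we use that $\|K_J\|=1+o(1)$ for $|J|\le k$.

Suppose $m\ge s+\Delta/2$, and take the indices between $(m-\Delta/4)r$ and $mr+o(r)$. At least $j$ members of $\mathcal J$ have mass at most $2/3$ there. For them,

$$q_t\le\tfrac23D(m)+\tfrac13D(m-\Delta/4)+o(1)\le D(m)-s\Delta/6+o(1).$$

So this bound holds for $q_{[j]}$.

Suppose $m<s+\Delta/2$, and take the indices between $mr-o(r)$ and $(m+\Delta/4)r$. All but $3\Delta r/8+o(r)$ observations outside $\mathcal J$ satisfy

$$q_t\ge\tfrac23D(m)+\tfrac13D(m+\Delta/4)-o(1)\ge D(m)+s\Delta/6-o(1).$$

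Since $mr+3\Delta r/8+o(r)<k$, this bound holds for $q_{[k]}$.

In both cases $q_{[k]}-q_{[j]}\ge s\Delta/6-o(1)$ and $q_{[j]}\le D(s')+o(1)$. Hence

$$\mathcal T(w)_{(j)}-\mathcal T(w)_{(k)}\ge2\omega-o(1)\ge\omega,$$

which proves the claim.

*Step 3: conclusion.* Property (2), and therefore (3), holds at every iteration. Uniformly in $\ell\ge1$,

$$w^{[\ell]}_{(j)}\ge1/D(s')-o(1),\qquad w^{[\ell]}_{(k)}\le1/D(s)+o(1).$$

Also $w^{[\ell]}_{(1)}\le1+o(1)$ by Lemmas 2 and 3(a). Apply these bounds to consecutive points $s<s'$ of a fine finite grid. Monotonicity handles the ranks between grid points, and admissibility handles the ranks beyond the grid. The case $\ell=0$ is Lemma A.1(c), and the bounds pass to the closure. ∎

The uneven weights are sustained by the uneven target. If $\delta_2,\dots,\delta_p$ were replaced by their mean $\bar\delta$, Lemma 3(a) would give $q_t=(1+o(1))/\bar\delta$ for all $t$. A single step would then produce the asymptotically equal weights that the model calls for.

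### 3.4 The Final Shrinkage Step

It remains possible that the second application of QIS removes the spurious eigenvalues. The weights now depend on the data in an unknown way, so we need a statement that holds for all admissible weights simultaneously.

**Lemma 4.** *Fix $x>0$. W.h.p., for every admissible $w$:*

*(a) all but $o(r)$ of the indices with $\lambda_i\ge x$ satisfy $\varphi_i=(1+o(1))\lambda_i$;*

*(b) $\sum_{i\le p:\ \lambda_i\le x}\varphi_i\le Cr\sqrt x+o(r)$, where $C$ does not depend on $x$ and $\lambda_i=0$ for $i>N$.*

*Proof.* (a) Constants in this part may depend on $x$. Round $w$ down to a vector $\bar w$ of multiples of $h$. This changes $S$ by $O(h)$ in norm. At most $Cr/\sqrt h$ entries of $\bar w$ are nonzero, so there are at most $\exp(E)$ possible vectors $\bar w$, where $E=Crh^{-1/2}\log n$.

For each $\bar w$, consider the configurations $(u_t')$ whose Gram matrix has norm at most $C$ and for which $S'=\sum_t\bar w_tu_t'u_t'^\top$ satisfies

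$$|\Psi_{S'}(x'(1+\mathrm ih))-1|\le C\kappa^{-1/4}\qquad\text{for all }x'\in[x,C].\tag{4}$$

By Lemma A.2, this set has probability at least $1/2$. On a product of spheres in $\mathbb R^d$, the probability of lying at Euclidean distance more than $s$ from such a set is at most $C\exp(-ads^2)$ (Ledoux, 2001). By a union bound, w.h.p. every $\bar w$ admits such a configuration with $\sum_t\|u_t-u_t'\|^2\le CE/n$.

Let $\mu_j'$ be the eigenvalues of $S'$. The Hoffman–Wielandt and Weyl inequalities give $|\mu_j-\mu_j'|\le Ch$ outside a set $\mathcal B$ of indices with

$$|\mathcal B|\le\frac{CE}{nh^2}=\frac{Cr\log n}{nh^{5/2}}=o\!\left(\frac r{\log n}\right).$$

For $i\ge2$ with $\lambda_i\ge x$, it follows that

$$|\Psi_S(z_i)-\Psi_{S'}(z_i)|\le\frac Cn\sum_j\frac h{|z_i-\mu_j'|^2}+\frac Cn\sum_{j\in\mathcal B}\left(\frac1{|z_i-\mu_j|}+\frac1{|z_i-\mu_j'|}\right).$$

The first term is at most $C(|\operatorname{Im}\Psi_{S'}(z_i)|+h)=o(1)$.

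By (4), at most $Cnh$ of the $\mu_j'$ lie within $Ch$ of any point of $[x,C]$. By interlacing, an interval of length $h$ in $[x,C]$ therefore contains at most $Cnh$ of the $\lambda_i$ with $i\notin\mathcal B$. Summing over these $i$ gives $\sum_i|z_i-y|^{-1}\le Cn\log n$ for every real $y$. The second term thus has sum at most $C|\mathcal B|\log n=o(r)$, so it is $o(1)$ for all but $o(r)$ indices. Now use (1) and (4).

(b) If $p>n$, the zero eigenvalues contribute $n^2/\sum_j\lambda_j^{-1}\le Cn/\kappa=o(r)$.

For $i\le N$, we claim that $|\Psi_F(z_i)|\le C|\psi_i|$. For $c>1$ this is immediate from (1). For $c<1$, the Cauchy–Schwarz inequality gives $|\psi_i-1+p/n|^2\le|\operatorname{Im}\psi_i|/h$. Hence $|\psi_i|\ge ah$, and (1) applies again.

The rational function $1/\Psi_F$ maps the upper half-plane into itself, equals one at infinity, and has no negative poles. So there is a positive measure $\nu$ on $[0,\infty)$ with

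$$\frac1{\Psi_F(z)}=1+\int\frac{\nu(dy)}{y-z}.$$

All but $o(n)$ eigenvalues are at most $x$, so $\Psi_F(-x)\ge1/3$. Evaluating at $z=-x$ gives

$$n\int\frac{x\,\nu(dy)}{x+y}\le3\sum_j\min(x,\lambda_j)\le Cr\sqrt x+3x.\tag{5}$$

Divide the positive axis into cells $[(1+h)^l,(1+h)^{l+1})$. If the cell of $\lambda_i$ contains $n_l$ eigenvalues, then $|\operatorname{Im}\Psi_F(z_i)|\ge an_l/(nh)$. Therefore

$$\varphi_i\le C\lambda_i\frac{\operatorname{Im}(1/\Psi_F(z_i))}{|\operatorname{Im}\Psi_F(z_i)|}\le\frac{Cn}{n_l}\int\frac{h^2\lambda_i^2}{(y-\lambda_i)^2+h^2\lambda_i^2}\,\nu(dy).$$

Only $O(h^{-1}\log n)$ cells meet $[n^{-2},x]$. Sum the maximum of the integrand over these cells. The result is at most $C(1+h\log n)$ for every $y$, and at most $Chx^2/y^2$ for $y>4x$. It is thus at most $Cx/(x+y)$, and (5) completes the proof. ∎

**Theorem 2.** *Under Assumption 1, let $\hat h_1\ge\dots\ge\hat h_p$ be the eigenvalues of $\hat H(w)$. For each fixed $s>0$, w.h.p. every $w\in\mathcal W$ satisfies*

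$$\frac{\hat h_2+\dots+\hat h_{\lceil sr\rceil}}{\hat h_2+\dots+\hat h_p}\ge\frac2\pi\arctan s-o(1).$$

*Proof.* Lemma 4(b) with a large constant $x$ gives $\sum_{i\ge2}\varphi_i\le Cr=o(n)$, so $\varphi_1$ is the largest value. Theorem 1 and Lemma 1 give $\lambda_i=b_i+o(1)$ for $i\ge2$.

Fix $x<1/(1+s^2)$, and let $\mathcal E$ be the exceptional set in Lemma 4(a). The indices in $\mathcal E\cup\{2,\dots,\lceil sr\rceil-|\mathcal E|\}$ contribute at least $r\arctan s-o(r)$ to $\sum_{i\ge2}\varphi_i$. The others contribute at most

$$r(\pi/2-\arctan s)+Cr\sqrt x+o(r).$$

Let $x\downarrow0$. ∎

For $H$ itself, the same ratio tends to zero. Taking $s=1$, R-NL asymptotically places at least half of the residual variance in $r=o(p)$ directions. The proof also gives

$$ar\le\sum_{i\ge2}\varphi_i\le Cr.\tag{6}$$

## 4 Comparison with Benchmarks

As in HNW, we scale estimators to trace $p$ and use the loss $L(\hat H)=\|\hat H-H\|_F^2$.

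**Proposition 1.** *Let $p/n\to c\in(0,\infty)$ and $\kappa\ge1$. On Gaussian data, the sample covariance matrix has expected loss $O(n/\kappa)$. If $c<1$, Tyler's estimator has loss $O_P(n/\kappa)$ under every elliptical law.*

*Proof.* Both estimators are proportional to $H^{1/2}TH^{1/2}$, where $T$ has trace $p$, has a rotation-invariant law, and satisfies $\|T\|\le C$ w.h.p. For Tyler's estimator, the norm bound follows from Zhang, Cheng and Singer (2016). They show that, for standard Gaussian data and $c<1$, its trace-$p$ version differs from the sample covariance matrix by $o_P(1)$ in norm.

Given the eigenvalues of $T$, the entry $T_{11}$ has mean one and variance at most $2\|T\|^2/p$. The trace of $H^{1/2}TH^{1/2}$ is $\bar p=p+(\theta-\sigma)(T_{11}-1)$. After scaling, the error in the $(1,1)$ entry is $\theta\sigma p(T_{11}-1)/\bar p$. On the event $\{\|T\|\le C,\ T_{11}\ge1/2\}$, the loss is therefore at most

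$$C\big(p^2\sigma^2(T_{11}-1)^2+\theta\sigma+p\sigma^2\big).$$

This has expectation $O(n/\kappa)$ on that event. For the sample covariance matrix the event fails with exponentially small probability, and the loss never exceeds $2p^2$. ∎

**Theorem 3.** *Under Assumption 1, the following hold w.h.p.*

*(a) For every $w\in\mathcal W$,*

$$L(\hat H(w))\ge a\,\frac n\kappa\cdot\frac{\sqrt\kappa}{\log^2\kappa}.$$

*(b) For every $w\in\mathcal W$ and every matrix $\tilde H$ having the leading eigenvector of $F(w)$ as an eigenvector,*

$$L(\tilde H)\ge a\,\frac n\kappa\cdot\frac{\kappa^{1/6}}{\log^{4/3}\kappa}.$$

*(c) For each fixed $\ell$, we have $L(\hat H(w^{[\ell]}))\ge p^2/\kappa^2$.*

*Proof.* Put

$$\beta=\frac An,\qquad B=\kappa\sum_tw_t^2\gamma_t^2,\qquad X=\frac{\kappa B}{n\beta^2}=\frac{n\sum_tw_t^2\gamma_t^2}{(\sum_tw_t\gamma_t^2)^2}.$$

The Cauchy–Schwarz inequality gives $X\ge n/\sum_t\gamma_t^2\ge a$.

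*The eigenvector error.* By Theorem 1, at least $2r$ weights exceed $1/6$. At most $3r/2$ observations have $\kappa\gamma_t^2\le1$, by Lemma A.1(c). Hence $B\ge ar$, that is,

$$X\ge a\sqrt\kappa/\beta^2.\tag{7}$$

Let $J$ contain the $\lfloor an\rfloor$ heaviest observations, with $a$ so small that $\|K_J-I\|\le1/2$. The observations outside $J$ contribute at most $Cn/\kappa=o(B)$ to $B$. Splitting $f$ along $J$ therefore gives $\|f\|^2\ge aB$. If $v_1$ is an eigenvector of $\tilde H$, Lemma 1 yields

$$L(\tilde H)\ge\|(I-v_1v_1^\top)Hv_1\|^2=(\theta-\sigma)^2\sin^2\vartheta\cos^2\vartheta\ge aXn/\kappa.\tag{8}$$

For $r\le k\le n$, dyadic blocks of ranks and Lemma A.1(a) give

$$\sum_{t\text{ of rank}>k}w_t\gamma_t^2\le\frac{Cr^2\log\kappa}k.\tag{9}$$

Applying Cauchy–Schwarz to the other $k$ observations, we get

$$\beta\le\frac{Cn\log\kappa}k+\beta\left(\frac{CXk\log\kappa}n\right)^{1/2}.$$

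Take $k=\lfloor n/(4CX\log\kappa)\rfloor$. If $k\ge r$, then $\beta\le CX\log^2\kappa$. If $k<r$, then $X\ge a\sqrt\kappa/\log\kappa$. In either case,

$$X\ge a\min(\beta,\sqrt\kappa)/\log^2\kappa.\tag{10}$$

To prove (b), combine (8) with (7) when $\beta\le\kappa^{1/6}\log^{2/3}\kappa$, and with (10) otherwise.

*The eigenvalue error.* By (6) and Lemma 1(a),

$$\frac{v_1^\top(H-\hat H(w))v_1}p\ge\frac{\sum_{i\ge2}\varphi_i}{\sum_i\varphi_i}-\frac1{1+\kappa}-\sin^2\vartheta\ge\frac{a_1}{\beta\sqrt\kappa}-\frac1\kappa\tag{11}$$

for a constant $a_1>0$. If $\beta\le a_1\sqrt\kappa/2$, the loss is at least $p^2/\kappa^2$. This implies the bound in (a), because $n/\kappa\ge\sqrt\kappa$. For larger $\beta$, use (8) and (10). This proves (a).

*A fixed number of iterations.* By (11), it suffices to show that $\beta=o(\sqrt\kappa)$. Constants may now depend on $\ell$.

We have $\sum_iw_tQ_{ti}/\lambda_i\le1$, and $\lambda_i\le C\delta_i$ for $i\ge2$. With Lemma 3(a), this gives $q_t\le C/w_t$. Hence $w^{[\ell]}\ge aw^{[0]}$. The eigenvalues of $F(w^{[\ell]})$ therefore satisfy $\lambda_i\ge ab_i$ for $i\le N/2$, and so $\delta_i\le C(\lambda_i+1/\kappa)$ for $2\le i\le N$.

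Lemma 3, with $\eta$ a large multiple of $\varepsilon$, now gives $w_t^{[\ell+1]}\le C(w_t^{[\ell]}+\varepsilon)$. By induction,

$$w_t^{[\ell]}\le Cw_t^{[0]}+C\min(w_t^{[\ell]},\varepsilon).$$

Using Lemma A.1(a) and (9) with $k=\lceil r/\sqrt\varepsilon\rceil$, we obtain

$$\sum_tw_t^{[\ell]}\gamma_t^2\le Cn/\kappa+Cr\sqrt\varepsilon\log\kappa=o(r).$$

This is $\beta=o(\sqrt\kappa)$. ∎

HNW measure performance by the percentage improvement in average loss over the sample covariance matrix. Under Assumption 1 and on Gaussian data, this quantity tends to $-\infty$ for R-NL. By part (b), it does so even with oracle eigenvalues in the last step.

For $c<1$, the theorem extends to fixed correlations. Given $\ell$ and $\epsilon>0$, there is $\rho_0<1$ such that, for each fixed $\rho\in(\rho_0,1)$, the three bounds hold with probability at least $1-\epsilon$ for all large $n$. Otherwise, a diagonal sequence with $\rho\to1$ would satisfy Assumption 1 and contradict the theorem. Since $\|H\|_F\le p$, part (c) shows that R-NL stopped after $\ell$ steps is inconsistent in relative Frobenius norm for such $\rho$. Both benchmarks have relative squared error of order at most $1/n$.

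## 5 Conclusion

The convergence theorem for R-NL cannot be strengthened to a guarantee of near-Gaussian accuracy over all dispersion matrices. Under strong equicorrelation, the frozen eigenvalues preserve the uneven spatial-sign weights through every iteration. The resulting loss can exceed that of the sample covariance matrix by a factor of order $n^{1/3}/\log^2n$. Neither more iterations nor better final eigenvalues close the gap.

The results are asymptotic and require $\rho$ close to one, so they do not contradict the simulations of HNW at $\rho=1/2$. Theorem 1 is an exact limit, but we do not claim that the exponents in Theorem 3 are optimal. We have not treated the variant R-C-NL, or a global maximizer of the fixed-spectrum likelihood.

## Appendix A: Further Results on Random Matrices

**Lemma A.1.** *Under Assumption 1, the following hold w.h.p.*

*(a) For every set $J$ of $k\ge1$ observations,*

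$$\|K_J-I\|^2\le C\,\frac kn\log\frac{en}k,\qquad\sum_{t\in J}\gamma_t^2\le Ck\log\frac{en}k .$$

*(b) The empirical distribution function of the $\gamma_t^2$ is uniformly within $n^{-1/2}\log n$ of that of $\chi_1^2$. In particular, $\sum_t\gamma_t^2/(1+\gamma_t^2)\ge an$.*

*(c) For all $i$, $w^{[0]}_{(i)}\le Cb_i$ and $w^{[0]}_{(i)}=b_i+o(1)$. For fixed $\epsilon>0$, $w^{[0]}_{(i)}\ge a_\epsilon b_i$ whenever $i\le(1-\epsilon)n$.*

*(d) $\lambda_i(F(w^{[0]}))\ge aw^{[0]}_{(i)}$ for $i\le N$.*

*Proof.* W.h.p., $\|\xi_t'\|^2/d=1+O(\sqrt{\log n/n})$ for all $t$. The singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+s$ of $\sqrt d$ with probability at least $1-2\exp(-s^2/2)$ (Davidson and Szarek, 2001). Take $s^2=6k\log(en/k)$ and a union bound over $J$. This proves the first bound in (a), and the same argument for the vector $(\xi_{t1})_{t\in J}$ proves the second.

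Part (b) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Part (c) follows from (b), because $|\xi_{t1}|$ has density $\sqrt{2/\pi}$ at zero and $n^{-1/2}\log n=o(r/n)$.

For (d), the $i$ heaviest observations form a set $J$ with $\lambda_i\ge w^{[0]}_{(i)}\lambda_{\min}(K_J)$. This settles the case $c>1$, where $\lambda_{\min}(K)\ge a$. By (a), it also settles the case $i\le an$.

For $c<1$, it remains to show that $\lambda_p\ge a/\kappa$. Keep the $\lfloor(n+p)/2\rfloor$ observations with the smallest $|\xi_{t1}|$. Their weights are at least $a/\kappa$. Up to row factors $1+o(1)$, their data matrix has a first column of length at least $a\sqrt n$, and $d$ further Gaussian columns scaled by $d^{-1/2}$ that are independent of it. By rotation invariance, the law of its smallest singular value depends on the first column only through its length, and increases with that length. Comparison with a fully Gaussian matrix scaled by $d^{-1/2}$ shows that this singular value is at least $a$ w.h.p. ∎

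**Lemma A.2.** *Let $w\ge0$ be independent of $(u_t)$, with $w_{(i)}\le Cb_i$. Let $x$ range over $[a/\kappa,C]$ if $c<1$, and over $[a/(\kappa\log n),C]$ if $c>1$. Put $z=x(1+\mathrm ih)$. Under Assumption 1, with probability tending to one uniformly in $w$, all such $x$ satisfy*

$$|\Psi_S(z)-1|\le C\min\big(1,(\kappa x)^{-1/4}\big).$$

*For $w=w^{[0]}$, w.h.p. also $|\Psi_S(z)|\ge a\min(1,\kappa x)$.*

*Proof.* We use the leave-one-out method of Silverstein and Bai (1995). Let $R=(z-S)^{-1}$, and let $R_t$ be the same resolvent without observation $t$. Put $\bar R=d^{-1}\operatorname{Tr}R$ and $\Gamma_t=w_tu_t^\top R_tu_t$, and write $\Psi=\Psi_S(z)$. Then

$$Ru_t=\frac{R_tu_t}{1-\Gamma_t},\qquad\Psi=\frac1n\sum_t\frac1{1-\Gamma_t},\qquad z\bar R=1+\frac nd(\Psi-1).\tag{12}$$

A fixed fraction of the eigenvalues of $S$ are at most $Cx$. For $c<1$ this follows from $\mu_j\le\|K\|w_{(j)}$, and for $c>1$ a fixed fraction are zero. Hence

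$$\|R\|_F^2\ge an/x^2,\qquad|\operatorname{Im}\bar R|=hx\|R\|_F^2/d\ge ah/x .$$

Also $\|R_t\|\le1/(hx)$, and $R-R_t$ has rank at most one and norm at most $2/(hx)$.

For a matrix $P$ independent of $u_t$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$|u_t^\top Pu_t-d^{-1}\operatorname{Tr}P|\le d^{-1}\|P\|_F\log^2n$$

outside an event of probability $O(\exp(-a\log^2n))$. Apply it to $R_t$ and $R_t^*R_t$ for all $t$, on a polynomially fine grid of $x$, and extend by continuity. Since $\log^2n=o(h\sqrt n)$, we obtain

$$\Gamma_t=w_t\big(\bar R+o(|\operatorname{Im}\bar R|)\big),\qquad\|R_tu_t\|^2=(1+o(1))\|R\|_F^2/d.\tag{13}$$

*Upper bound.* We have

$$\sum_tw_t\|Ru_t\|^2=\sum_j\frac{\mu_j}{|z-\mu_j|^2}\le2x\|R\|_F^2+\frac{2d}x\le Cx\|R\|_F^2 .$$

By (12) and (13), it follows that $\sum_tw_t|1-\Gamma_t|^{-2}\le Cnx$.

Split $\Psi-1=n^{-1}\sum_t\Gamma_t/(1-\Gamma_t)$ at the weight $\tau x$, where $0<\tau\le1$. For the heavy terms, use $|\Gamma_t/(1-\Gamma_t)|\le1+|1-\Gamma_t|^{-1}$. For the light terms, use $|\Gamma_t|\le Cw_t(1+|\Psi-1|)/x$. The Cauchy–Schwarz inequality gives

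$$|\Psi-1|\le C\left(\frac{\#\{t:w_t>\tau x\}}{n\tau}\right)^{1/2}+C(1+|\Psi-1|)\left(\frac1{nx}\sum_{w_t\le\tau x}w_t\right)^{1/2}.$$

A small constant $\tau$ gives $|\Psi-1|\le C$. For $\tau=1$, both fractions are at most $Cr/(n\sqrt x)\le C(\kappa x)^{-1/2}$. This proves the upper bound.

*Lower bound.* By the upper bound, we may assume $\kappa x\le C$. We may also assume that $|\Psi|$ is below a small constant. Since $c\ne1$, (12) then gives $|\bar R|\asymp1/x$. Put $\zeta=(\bar R-1)/\kappa$, so that

$$|\zeta|\asymp1/(\kappa x),\qquad a\le|\zeta|\le C\log n,\qquad|\operatorname{Im}\zeta|\ge ah|\zeta| .$$

Let

$$\tilde\Psi=\frac1n\sum_t\frac1{1-w_t\bar R}=\frac1n\sum_t\frac{\gamma_t^2+1/\kappa}{\gamma_t^2-\zeta}.$$

By (13),

$$|\Psi-\tilde\Psi|=o(1)\cdot\frac1n\sum_t\frac{w_t|\operatorname{Im}\bar R|}{|1-w_t\bar R|^2}=o(|\operatorname{Im}\tilde\Psi|).$$

Lemma A.1(b) and integration by parts give

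$$\tilde\Psi=\chi(\zeta)+\frac{\chi(\zeta)-1}{\kappa\zeta}+O\!\left(\frac{\log n}{h\sqrt n}\right),\qquad\chi(\zeta)=\mathbb E\,\frac{\xi_{11}^2}{\xi_{11}^2-\zeta}.$$

The function $\chi$ is the Stieltjes transform of the $\chi_3^2$ density. That density is Hölder continuous, so $\chi$ extends continuously to each closed half-plane. It has no zeros there: it is positive on $(-\infty,0]$ and has nonzero imaginary part elsewhere. Finally, the density and its derivative decay exponentially, so $\zeta\chi(\zeta)\to-1$ as $|\zeta|\to\infty$.

Hence $|\chi(\zeta)|\ge a/|\zeta|$ in our range, and the other two terms are $o(1/|\zeta|)$. This gives $|\Psi|\ge a\kappa x$. ∎

## References

Breloy, A., Ollila, E. and Pascal, F. (2019). Spectral shrinkage of Tyler's M-estimator of covariance matrix. *Proceedings of IEEE CAMSAP*.

Croux, C., Dehon, C. and Yadine, A. (2010). The k-step spatial sign covariance matrix. *Advances in Data Analysis and Classification*, 4.

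Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Ding, Y. and Zheng, X. (2024). Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with 2+εth moment. arXiv:2406.18347.

Dürre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics & Probability Letters*, 111.

Elmerraji, J., Spall, J. C. and Díaz, M. (2026). High-dimensional regularization of the spatial sign covariance matrix for robust shape estimation. arXiv:2610.02633.

Hediger, S., Näf, J. and Wolf, M. (2022). R-NL: Covariance matrix estimation for elliptical distributions based on nonlinear shrinkage. arXiv:2210.14854.

Hu, J., Xie, J., Zhang, Y. and Zhou, W. (2025). The spurious factor dilemma: Robust inference in heavy-tailed elliptical factor models. arXiv:2506.05116.

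Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli*, 28(3), 1519–1547.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Magyar, A. F. and Tyler, D. E. (2014). The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. *Biometrika*, 101.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15.

Xu, X., Ma, H., Wang, H. and Feng, L. (2025). High dimensional matrix estimation through elliptical factor models. arXiv:2512.19325.

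Zhang, T., Cheng, X. and Singer, A. (2016). Marčenko–Pastur law for Tyler's M-estimator. *Journal of Multivariate Analysis*, 149.
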